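# Notes on compressing clear reports: a quadratic lower bound for fixed encodings

Claude

*Autonomous unpublished manuscript*

## 1 Encoded Clear Reports

Each of $n$ users holds an element $x_i\in[d]$, where $d\ge2$, and $f_x$ is the number of users holding $x$. In Zhilyaev (2020), "Notes", users pass their elements to a shuffler unchanged, and privacy comes from $O(d\log(1/\delta)/\epsilon^2)$ uniformly random fake reports. When $d\gg n$ the histogram is sparse, so one would like to compress the reports and use fewer fakes. We ask how far this can go while the users remain deterministic.

A *code* assigns a vector $a_x\in\mathbb N^V$ to each $x\in[d]$. All users share the code, and a user holding $x$ sends $a_{x,v}$ copies of each symbol $v\in[V]$. The number of messages per user is unrestricted. We add $m$ fake symbols, drawn independently from any distribution $Q$ on $[V]$. The shuffler reveals the histogram over $V$ bins,

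$$Y=\sum_{i=1}^n a_{x_i}+Z,\qquad Z\sim\mathrm{Multinomial}(m,Q).$$

Zhilyaev's protocol is the one-hot code with uniform $Q$.

A protocol is *private* if $Y$ is $(\epsilon,\delta)$-differentially private under replacement of one user's element. It has *error* $\alpha$ if some analyzer, not necessarily linear or efficient, achieves $E|\hat f_x-f_x|\le\alpha$ for every dataset and every $x$.

We also allow limited public randomness. A protocol with $R$ *seeds* draws the code and $Q$ from a list of $R$ choices, publicly and independently of the data. Privacy must hold for every seed, while the error is averaged over the seed. A fixed code is the case $R=1$.

Throughout, $0<\epsilon\le1$, $0<\delta\le\epsilon^2/120$ and $1\le\alpha\le n/4$. The letters $c,C$ denote positive absolute constants. For a sufficiently large absolute constant $C_0$, put

$$\sigma=\frac{\sqrt{\log(1/\delta)}}{\epsilon},\qquad \Lambda=C_0\exp\left(\frac{C_0(\log n)^{3/2}}{\sigma}\right).\tag{1.1}$$

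**Theorem 1.1.** *Every private protocol of the above form with $R$ seeds and error $\alpha$ satisfies*

$$RV\ge c\min\left\{d,\Big(\frac{n}{\Lambda\alpha}\Big)^2\right\},\qquad Rm\ge c\,\sigma^2\min\left\{d,\Big(\frac{n}{\Lambda\alpha}\Big)^2\right\}.$$

**Theorem 1.2.** *Let $\alpha\ge C\sigma$, $r=\lceil 2n\log_2 d/\alpha\rceil$ and $1\le R\le r$. There is a private protocol with $R$ seeds, error $\alpha$, $V=O(r^2/R)$ and $m=O(\sigma^2r^3/R^2)$.*

The factor $\Lambda$ is $n^{o(1)}$ whenever $\delta=n^{-\omega(1)}$, and it is bounded when $\sigma\ge(\log n)^{3/2}$. For $\delta\le1/n$ it is at most $C_0n^{C_0\epsilon}$. Theorem 1.1 is informative only when $\sigma^2$ exceeds a large constant times $\log n$.

The theorems have three consequences.

* If $\alpha\ge C\sigma$ and $d\le(n/\Lambda\alpha)^2$, the least number of fakes for a fixed code is $\Theta(d\log(1/\delta)/\epsilon^2)$. The one-hot code attains it (Lemma 4.3 with $k=1$). In this range compression gains at most a constant factor.
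* If $\Lambda=n^{o(1)}$ and $d\ge n^{1+\Omega(1)}$, a fixed code with $n^{1+o(1)}$ fakes has error at least $n^{1/2-o(1)}$.
* Let $\Lambda=n^{o(1)}$, $C\sigma\le\alpha\le n^{o(1)}$ and $n^2\le d\le n^{O(1)}$. For $R\le r$ the least number of bins is $n^{2\pm o(1)}/R$. To bring the number of fakes down to $n^{1+o(1)}$, a seed of $(1\pm o(1))\log_2n$ bits is necessary and sufficient.

The quadratic cost is caused by privacy. Without noise, a fixed code with $O(n\log d)$ bins recovers every histogram exactly; see Theorem 4.2 of Chen, Özgür, Cormode and Bharadwaj (2023), "The communication cost of security and privacy in federated frequency estimation". Their lower bounds for private estimation count the entropy of the answer, and such arguments cannot exceed $n\log_2 d$ bits.

Their private protocol switches to a random sketch. The large-domain shuffle protocols of Ghazi, Golowich, Kumar, Pagh and Velingker (2021), "On the power of multiple anonymous messages", and of Luo, Wang and Yi (2022), "Frequency estimation in the shuffle model with almost a single message", also randomize the encoding. Theorem 1.1 shows that the randomness of the fakes cannot replace this randomization.

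Quadratic lower bounds are known for deterministic sketches that must handle vectors of unbounded size. They are due to Ganguly (2008), "Lower bounds on frequency estimation of data streams"; see also Nelson, Nguyen and Woodruff (2014), "On deterministic sketching and streaming for sparse recovery and norm estimation". In that setting any kernel vector of the sketch gives a pair of indistinguishable inputs. With only $n$ users this fails, as the exact code above shows. The new step is Lemma 3.4: under the noise that privacy requires, even a fractional kernel vector defeats every analyzer.

*Proof of Theorem 1.1.* Call bin $v$ of a code *active* if $a_{x,v}$ depends on $x$. Let $V^*$ be the total number of active bins in the $R$ codes. Since $\alpha<n/2$, we have $V^*\ge1$. Lemma 4.2(a) shows that, for every seed, all codewords have the same sum and

$$\sum_{v\text{ active}}\frac{(a_{y,v}-a_{1,v})^2}{mQ_v}\le\frac{256}{\sigma^2}\qquad\text{for all }y.\tag{1.2}$$

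The entries are integers, so every active bin has $mQ_v\ge\sigma^2/256$. Hence $m\ge\sigma^2/256$ and $Rm\ge\sigma^2V^*/256$. Also $RV\ge V^*$. It therefore suffices to prove

$$V^*\ge\tfrac1{26}\min\{d,(n/\Lambda\alpha)^2\}.\tag{1.3}$$

If $\sigma^2<1536\log n$, then $\Lambda\ge n$ and (1.3) follows from $V^*\ge1$. Otherwise $m\ge6\log n$.

Replace the $m$ fakes by $\mathrm{Poisson}(m/2)$ many. The bins now receive independent Poisson noise with means $\lambda_v=mQ_v/2$. Since all codewords have the same sum, the analyzer can tell how many fakes were added. It can top their number up to $m$ and run the original analyzer, clipped to $[0,n]$. This fails only when more than $m$ fakes were drawn, which has probability at most $e^{-m/6}\le1/n$. The Poisson protocol therefore has error at most $2\alpha$.

By (1.2), Lemma 3.4 applies with $s=70/\sigma$. It gives a space of dimension at most $V^*+1$ that approximates the indicator of every $x\in[d]$ to within $\Lambda\alpha/n$ in the maximum norm. Lemma 3.5 and $V^*+1\le2V^*$ give (1.3). □

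*Proof of Theorem 1.2.* We use the standard Reed–Solomon sketch, as in Nelson, Nguyen and Woodruff. Let $k=\lceil r/R\rceil$, and take a prime field $\mathbb F$ with $Rk\le|\mathbb F|\le2Rk$. Assign to the elements $x$ distinct polynomials $\psi_x$ of degree at most $\log_2d$.

The seed selects, uniformly, one of $R$ disjoint $k$-element sets $S\subset\mathbb F$. The bins are $S\times\mathbb F$, so $V=O(r^2/R)$. The codeword $a_x$ is the indicator of $\{(t,\psi_x(t)):t\in S\}$. By Lemma 4.3, $m=O(\sigma^2kV)$ uniform fakes give privacy.

Estimate $\hat f_x=\langle a_x,Y\rangle/k-m/V$. Two of the polynomials agree on at most $\log_2d$ points. Thus the other users contribute a nonnegative error whose mean is at most $n\log_2d/(Rk)\le\alpha/2$. The fakes contribute centered noise of variance at most $m/(kV)=O(\sigma^2)$. □

On very large domains the number of fakes for a fixed code is not determined here: its exponent in $n/\alpha$ lies between 2 and 3. Raising the lower bound would have a consequence for data structures.

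Suppose that the sums over all graphs of polynomials of degree at most two in $\mathbb F^2$ can be computed from $S$ stored linear forms, each by adding or subtracting at most $t$ distinct forms. Use the signed forms as symbols, and pad every codeword to weight $t$. Lemma 4.3 gives privacy with $O(\sigma^2St)$ fakes. Take $\sigma=(\log n)^{3/2}$ and let $n$ grow. The estimator above then has error $O(n/|\mathbb F|)$.

So any exponent above 2 in Theorem 1.1 would force polynomial query time at near-linear space. No such explicit bound is known to us; see Dvir, Golovnev and Weinstein (2019), "Static data structure lower bounds imply rigidity".

## 2 Encoded records and bit flipping

The second mechanism in Zhilyaev's notes flips the bits of real and fake one-hot records, and is analyzed through the column sums. Its records have $d$ bits. We ask how short they can be made.

Fix a code $a_x\in\{0,1\}^V$, for example a Bloom filter with fixed hash functions. Add any $m\ge0$ fake records from $\{0,1\}^V$, chosen independently of the data, and put $N=n+m$. Every bit is flipped independently with probability $q\in(0,1/2)$ and kept with probability $p=1-q$.

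The analyzer receives only the $V$ column sums. We require these sums to be private for every value of the fake records, so that the protection comes from the flips.

**Theorem 2.1.** *Let $n\ge\log(1/\delta)/\epsilon$. For all $m$ and $q$, a private protocol of this form with error $\alpha$ has*

$$V\ge\tfrac1{26}\min\{d,(n/\Lambda\alpha)^2\}.$$

*If $\alpha\ge C\sigma$, there is one with $V\le\min\{d,\ C(n\log d/\alpha)^2\}$.*

*Proof.* By Lemma 4.2(b), Lemma 3.4 applies with $s=70/\sigma$. The lower bound follows from Lemma 3.5, as (1.3) did.

One-hot records with zero fakes achieve error $O(\sigma)$ with $V=d$. This follows from Claims 3.2 and 3.6 of Cheu and Zhilyaev (2022), "Differentially private histograms in the shuffle model from fake users" (arXiv:2104.02739).

For the other term, take the code of Theorem 1.2 with $R=1$ and $k=r$. Use $q=1/4$ and $m=\lceil48k\sigma^2\rceil$ zero fakes, which is private by Lemma 4.4. Estimate

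$$\hat f_x=\frac2k\sum_{v:\,a_{x,v}=1}\Big(Y_v-\frac N4\Big).$$

The bias is at most $\alpha/2$, as before. The variance is $3N/(4k)\le\alpha/2+49\sigma^2\le\alpha^2/4$. □

## 3 Appendix: Linearizing the analyzer

Switching $j$ users to the same element has a first-order effect proportional to $j$ and higher-order effects proportional to $j^2,j^3,\dots$. We mix different values of $j$ to cancel the higher orders. We then mix different elements, along a kernel vector of the code, to cancel the first order.

The first step is moment matching, an idea from Lepski, Nemirovski and Spokoiny (1999), "On estimation of the $L_r$ norm of a regression function". Wu and Yang (2016), "Minimax rates of entropy estimation on large alphabets via best polynomial approximation", use it for Poisson mixtures.

We consider only datasets whose first $\lceil n/2\rceil$ users hold the element 1. Write $P_h$ for the law of the output when the noiseless sum is $h$. There are two channels.

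* **Poisson.** $P_h$ is the law of $h$ plus independent $\mathrm{Poisson}(\lambda_v)$ noise. Inactive bins are discarded, and the others have $\lambda_v>0$.
* **Flipping.** Condition on the fakes and include them in $h$. Column $v$ has law $\mathrm{Bin}(h_v,p)+\mathrm{Bin}(N-h_v,q)$. At least $N/2$ records are now fixed, so after complementing some columns we always have $h_v\le3N/4$. Put $\chi=(p-q)^2/(pq)$ and $\lambda_v=N/(8\chi)$.

In both cases define

$$b_y=a_y-a_1,\qquad \|b\|_\lambda^2=\sum_v b_v^2/\lambda_v,\qquad \Delta_vP_h=P_{h+e_v}-P_h.$$

For $i\in\mathbb N^V$ we use the multi-index notation $|i|$, $i!$, $\lambda^i$ and $\Delta^i$.

**Lemma 3.1.** *For a polynomial $\pi(\Delta)=\sum_i\pi_i\Delta^i$,*

$$\|\pi(\Delta)P_h\|_1^2\le\sum_i\pi_i^2\,\frac{i!}{\lambda^i}.$$

*For the flipping channel we assume that all $h_v\le3N/4$ and that $\pi$ has degree at most $N/8$ in each variable.*

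*Proof.* Consider one bin. We write $\Delta^iP_h$ as the convolution of a probability distribution that does not depend on $i$ with a signed measure $\phi_i$. Convolution with a probability distribution does not increase the $\ell_1$ norm, so only the $\phi_i$ matter. Use the inner product $\langle\phi,\phi'\rangle=\sum_z\phi(z)\phi'(z)/\phi_0(z)$.

For the Poisson channel, $\phi_i$ has generating function $(z-1)^ie^{\lambda(z-1)}$. Thus $\sum_it^i\phi_i/i!$ is the law $\mathrm{Poisson}(\lambda+t)$. Two such laws, at $t$ and $t'$, have inner product $e^{tt'/\lambda}$. Comparing coefficients shows that the $\phi_i$ are orthogonal with squared norms $i!/\lambda^i$.

For the flipping channel let $N'=\lceil N/4\rceil$. After removing the factor $(q+pz)^h(p+qz)^{N-h-N'}$, the measure $\phi_i$ has generating function

$$\big((p-q)(z-1)\big)^i(p+qz)^{N'-i}.$$

Thus $\sum_i\binom{N'}it^i\phi_i$ is the law $\mathrm{Bin}(N',q+t(p-q))$. Two such laws have inner product $(1+\chi tt')^{N'}$. So the $\phi_i$ are orthogonal with squared norms $\chi^i/\binom{N'}i$, which is at most $i!(8\chi/N)^i$ for $i\le N/8$.

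Products over the bins remain orthogonal. Finally, $\|\phi\|_1^2\le\langle\phi,\phi\rangle$ by Cauchy–Schwarz. □

**Lemma 3.2.** *For positive integers $K$ and $J\ge2K$, there are real numbers $\gamma_1,\dots,\gamma_J$ such that every polynomial $\varphi$ of degree at most $K$ satisfies*

$$\varphi'(0)=\sum_{j=1}^J\gamma_j\big(\varphi(j)-\varphi(0)\big),$$

*and $\sum_jj|\gamma_j|\le W:=Ce^{CK^2/J}$. In particular, $\sum_jj\gamma_j=1$.*

*Proof.* Let a polynomial of degree $D\le(J-1)/2$ be bounded in absolute value by 1 at the integers $1,\dots,J$. Then it is bounded by $Ce^{CD^2/J}$ on $[1,J]$. This is the theorem of Coppersmith and Rivlin (1992), "The growth of polynomials bounded at equally spaced points".

By the extremal property of Chebyshev polynomials, passing from $[1,J]$ to the point 0 costs a further factor of at most $e^{2D/\sqrt{J-1}}\le e^{1+D^2/(J-1)}$.

Hence, on polynomials of degree below $K$, evaluation at 0 has norm at most $W$ with respect to the maximum over $1,\dots,J$. By Hahn–Banach it is a combination of the evaluations at $1,\dots,J$, with coefficients $\eta_j$ satisfying $\sum_j|\eta_j|\le W$. Apply this to $(\varphi(t)-\varphi(0))/t$ and set $\gamma_j=\eta_j/j$. □

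Suppose now that $\|b_y\|_\lambda\le s$ for all $y$, and set

$$K=\lceil4\log_2n\rceil,\qquad J=\min\left\{K^2,\Big\lfloor\frac{\sqrt K}{10s}\Big\rfloor\right\}.\tag{3.1}$$

**Lemma 3.3.** *Let $n$ exceed a sufficiently large absolute constant, and let $J\ge2K$. Let $h$ come from a dataset in which at most $n/4$ users hold elements other than 1. If $g\in\mathbb R^d$ satisfies $\|g\|_1\le1$ and $\sum_yg_yb_y=0$, then*

$$\Big\|\sum_{y,j}g_y\gamma_j\,(P_{h+jb_y}-P_h)\Big\|_1\le\frac{2W}{n^4}.$$

*Proof.* For $b=b_y$, define a polynomial in $t$ whose values are signed measures:

$$T_b(t)=\sum_{|i|\le K}\binom{tb}{i}\Delta^iP_h,\qquad\binom{tb}i=\prod_v\binom{tb_v}{i_v}.$$

It has degree at most $K$, and $T_b(0)=P_h$. Each factor with $i_v\ge1$ vanishes at $t=0$, so

$$T_b'(0)=\sum_vb_v\sum_{u=1}^K\frac{(-1)^{u-1}}u\Delta_v^uP_h.\tag{3.2}$$

This is linear in $b$. Hence $\sum_yg_yT'_{b_y}(0)=0$. By Lemma 3.2, the sum in the statement vanishes if each $P_{h+jb_y}$ is replaced by $T_{b_y}(j)$. It remains to show that

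$$\|P_{h+jb}-T_b(j)\|_1\le2^{1-K}\qquad(1\le j\le J).\tag{3.3}$$

Let $\bar b=J\max(-b,0)$, taken coordinatewise. Then $\bar b\le Ja_1\le h$ and $\bar b+jb\ge0$. The measure in (3.3) equals $\pi(\Delta)P_{h-\bar b}$, where

$$\pi(\Delta)=(1+\Delta)^{\bar b+jb}-(1+\Delta)^{\bar b}\sum_{|i|\le K}\binom{jb}i\Delta^i.$$

The last sum is the truncation of the formal series $(1+\Delta)^{jb}$. So the polynomial $\pi$ has no terms of total degree at most $K$. For the flipping channel, its degree in each variable is at most $J+K\le N/8$.

The two powers of $1+\Delta$ in $\pi$ are dominated coefficientwise by $\exp(J\sum_v|b_v|\Delta_v)$. If $b_v\ne0$, then $K\le J|b_v|$, so

$$\left|\binom{jb_v}{i_v}\right|\le\frac{(2J|b_v|)^{i_v}}{i_v!}\qquad(i_v\le K).$$

The truncated sum is therefore dominated by $\exp(2J\sum_v|b_v|\Delta_v)$. It follows that $|\pi_i|\le2\prod_v(3J|b_v|)^{i_v}/i_v!$. Lemma 3.1 and the multinomial theorem give

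$$\|\pi(\Delta)P_{h-\bar b}\|_1^2\le4\sum_{u>K}\frac{(9J^2s^2)^u}{u!}\le4\sum_{u>K}\Big(\frac{0.09\,eK}{u}\Big)^u\le4\sum_{u>K}4^{-u}.$$

This proves (3.3). □

**Lemma 3.4.** *Draw a channel and its code at random, independently of the data, and reveal the choice to the analyzer. Suppose that every choice is a Poisson or flipping channel with $\max_y\|b_y\|_\lambda\le s$. Let $\mathcal L\subset\mathbb R^d$ be spanned by the constant function and the functions $y\mapsto a_{y,v}$ of all the codes used.*

*Let $w:[d]\to[0,1]$. If some analyzer estimates $\sum_iw(x_i)$ with mean absolute error at most $\alpha$ on every dataset, where $\alpha\ge1$ is arbitrary, then*

$$\rho:=\min_{\varphi\in\mathcal L}\|w-\varphi\|_\infty\le C\exp\big(Cs(\log n)^{3/2}\big)\frac\alpha n.$$

*Proof.* If $n$ is bounded, the claim follows from $\rho\le1$. The same holds if $J<2K$, since then $s>1/(20\sqrt K)$ and the right side exceeds 1. Assume otherwise. By (3.1), $K^2/J\le1+20sK^{3/2}$, so it suffices to prove $\rho\le40W\alpha/n$.

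By duality there is $g\perp\mathcal L$ with $\|g\|_1\le1$ and $\langle g,w\rangle=\rho$. Complementing columns does not change $\mathcal L$. Thus $\sum_yg_y=0$, and $\sum_yg_yb_y=0$ for every choice of channel. Clip the analyzer's output $F$ to $[0,n]$.

Start with all users holding 1. A *move* $(y,j)$, of size $j$, switches $j$ previously unused users to $y$. For a list $\omega$ of moves of total size at most $n/2$, define the bias on the resulting dataset,

$$\beta(\omega)=\sum_iw(x_i)-E[F].$$

For larger total size put $\beta(\omega)=0$. Then $|\beta|\le\alpha$, and $\beta$ does not depend on the order of the moves.

Suppose $\omega$ has total size at most $n/4$. The true answers satisfy $\sum_{y,j}g_y\gamma_j\,j\,(w(y)-w(1))=\rho$. Apply Lemma 3.3 to each channel, integrate $F$, and average over the channel. This gives

$$\sum_{y,j}g_y\gamma_j\big[\beta(\omega,(y,j))-\beta(\omega)\big]\ge\rho-\frac{2W}{n^3}.\tag{3.4}$$

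Define two random moves $\xi^+$ and $\xi^-$. The move $\xi^\pm$ equals $(y,j)$ with probability $\max(\pm g_y\gamma_j,0)/W$, and is empty otherwise. By Lemma 3.2 these are valid distributions, and each move has mean size at most 1. Dividing (3.4) by $W$ gives

$$E\,\beta(\omega,\xi^+)-E\,\beta(\omega,\xi^-)\ge\frac\rho W-\frac2{n^3}.\tag{3.5}$$

Take $\tau=\lfloor n/8\rfloor$ independent copies of $\xi^-$, and replace them one at a time by independent copies of $\xi^+$. At each step the other $\tau-1$ moves have sizes in $[0,J]$ and mean total size at most $n/8$. By the Chernoff bound, their total exceeds $n/4$ with probability at most $e^{-n/(24J)}\le n^{-3}$.

So by (3.5), each step raises the expected bias by at least $\rho/(2W)-4\alpha/n^3$. The total rise is at most $2\alpha$. Hence

$$\rho\le2W\Big(\frac{2\alpha}\tau+\frac{4\alpha}{n^3}\Big)\le\frac{40W\alpha}n.\qquad□$$

The last ingredient is standard; see Alon (2009), "Perturbed identity matrices have high rank: proof and applications".

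**Lemma 3.5.** *If a nonzero subspace $\mathcal L\subset\mathbb R^d$ is within distance $\rho$ of every standard basis vector in the maximum norm, then $\dim\mathcal L\ge\min\{d,\rho^{-2}\}/13$.*

*Proof.* We may assume $\rho\le1/2$. The matrix $A$ whose rows are the approximating vectors has trace at least $d/2$, and $\|A\|_F^2\le9d/4+d^2\rho^2$. Therefore

$$\operatorname{rank}A\ge\frac{(\operatorname{tr}A)^2}{\|A\|_F^2}\ge\frac1{9/d+4\rho^2}.\qquad□$$

### 3.1 Gaussian noise

The same argument applies to sparse regression. Chen, Li, Tian and Zhu (2026), "Separating oblivious and adaptive models of variable selection", prove a quadratic lower bound for $\ell_\infty$ recovery from Gaussian designs when both signal and noise are adversarial. They ask whether it can be avoided in intermediate models, such as one with independent noise. For estimating coordinates under Gaussian noise it persists, up to logarithmic factors, for every design.

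**Corollary 3.6.** *Let $X\in\mathbb R^{V\times d}$ have columns of Euclidean norm at most 1, with $d\ge CV$ and $n\ge C\sqrt V$. For every estimator based on $X\theta+\mathcal N(0,I_V)$, there are an $n$-sparse $\theta$ and a coordinate $x$ with*

$$E|\hat\theta_x-\theta_x|\ge\frac{c\,n}{\sqrt V(\log n)^{3/2}}.$$

*Proof.* Put $s=(\log n)^{-3/2}$, $a_y=sX_y$ and $\theta_y=sf_y$. Add one more element, with codeword 0, to play the role of the element 1. Let $P_h=\mathcal N(h,I_V)$.

Let $T_b(t)$ be the degree-$K$ Taylor polynomial in $t$ of the density $P_{h+tb}$. Then $T_b'(0)$ is linear in $b$. Orthogonality of the Hermite polynomials gives

$$\|P_{h+jb}-T_b(j)\|_1^2\le\sum_{u>K}\frac{(J^2s^2)^u}{u!},$$

which implies (3.3). The rest of the proofs of Lemmas 3.3 and 3.4 is unchanged.

If the worst coordinate error is $\alpha'$, we obtain $\rho\le C\max(1,\alpha'/s)/n$ for every indicator. Since $d\ge CV$, Lemma 3.5 forces $\rho\ge c/\sqrt V$ for some indicator. Since $n\ge C\sqrt V$, it follows that $\alpha'\ge csn/\sqrt V$. □

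## 4 Appendix: Privacy loss: bounds in both directions

Put $\ell=\log(1/\delta)$ and $\kappa=\lceil\ell/(2\epsilon)\rceil$. Our assumptions give $\ell>4$ and $3\le\kappa\le\ell/\epsilon$.

**Lemma 4.1.** *Let $S_0,\dots,S_\kappa$ be real random variables, with consecutive ones $(\epsilon,\delta)$-indistinguishable. Suppose that $S_0$ and $S_\kappa$ have variance $\nu>0$, and that $S_\kappa-ES_\kappa$ is a sum of independent centered terms bounded in absolute value by $B$. Then*

$$ES_0-ES_\kappa\le4\sqrt{\nu\ell}+B\min\{\kappa/2,\ \ell/3\}.$$

*Proof.* Let $t=ES_0-2\sqrt\nu$. Chebyshev's inequality and group privacy give

$$\tfrac34\le\Pr[S_0\ge t]\le e^{\kappa\epsilon}\Pr[S_\kappa\ge t]+\delta e^{\kappa\epsilon}/\epsilon.$$

The last term is at most $e\sqrt\delta/\epsilon\le1/4$. Thus $\Pr[S_\kappa\ge t]>e^{-L}$, where $L=\kappa\epsilon+1\le\min\{3\kappa/2,\ell\}$. Bernstein's inequality now gives $t\le ES_\kappa+\sqrt{2\nu L}+BL/3$. □

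**Lemma 4.2.** *Let $b=a_y-a_1$ in a private protocol.*

*(a) In Section 1, $\sum_vb_v=0$, and $b_v=0$ whenever $mQ_v=0$. Summing over the remaining bins, $\sum_vb_v^2/(mQ_v)\le256/\sigma^2$.*

*(b) In Section 2, if $n\ge\ell/\epsilon$, then $\|b\|_\lambda\le70/\sigma$.*

*Proof.* Assume $b\ne0$.

(a) The vectors $Z$ and $Z+b$ are $(\epsilon,\delta)$-indistinguishable. If either of the first two claims failed, they would have disjoint supports.

Put $\nu=\sum_vb_v^2/(mQ_v)$ and $S_i=\sum_vb_v(Z_v-ib_v)/(mQ_v)$. Consecutive $S_i$ are indistinguishable, by translation. A fake equal to $v$ contributes $b_v/(mQ_v)$. This contribution has mean 0 and variance $\nu/m$. It is bounded by $\nu$, because $|b_v|\le b_v^2$.

Lemma 4.1 gives $\kappa\nu\le4\sqrt{\nu\ell}+\kappa\nu/2$. Hence $\sqrt\nu\le8\sqrt\ell/\kappa\le16/\sigma$.

(b) Fix the fakes and put $k=\|b\|_1$. Let $S_i=\langle b,Y\rangle$ on the dataset in which $\kappa-i$ users hold $y$ and the rest hold 1. Here $\nu=kNpq$ and $B=1$, so

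$$\kappa k(p-q)\le4\sqrt{\nu\ell}+\min\{\kappa/2,\ \ell/3\}.$$

If $q\le1/8$, then $\kappa/2$ is at most two thirds of the left side. If $q>1/8$, then $\nu\ge\ell/10$, so $\ell/3\le2\sqrt{\nu\ell}$. In both cases $\kappa k(p-q)\le12\sqrt{\nu\ell}$.

Squaring gives $k\chi/N\le576/\sigma^2$. The claim follows from $\|b\|_\lambda^2=8k\chi/N$. □

**Lemma 4.3.** *In Section 1, suppose every codeword is a 0/1 vector of weight $k$. Then $m\ge C\sigma^2kV$ uniform fakes give privacy.*

*Proof.* First use independent Poisson noise of mean $\lambda=m/(2V)$ in each bin. For $b=a_x-a_y$, the privacy loss $L$ satisfies

$$e^L=\prod_{b_v=1}\frac{Z_v+1}\lambda\prod_{b_v=-1}\frac\lambda{Z_v}.$$

Let $t=\lceil4\ell/\epsilon\rceil$, and take $C$ large enough that $\lambda\ge8kt/\epsilon$. The inequality $z\le e^{z-1}$ and the Poisson moment generating function give $E((Z_v+1)/\lambda)^t\le e^{2t^2/\lambda}$. On the event $Z_v\ge\lambda/2$,

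$$\Big(\frac\lambda{Z_v}\Big)^t\le e^{2t^2/\lambda}\frac{\lambda^t}{(Z_v+1)\cdots(Z_v+t)},$$

and the last fraction has mean at most 1. By the Chernoff and Markov inequalities,

$$\Pr[L>\epsilon]\le ke^{-\lambda/8}+e^{4kt^2/\lambda-t\epsilon}\le2\delta^2.$$

Topping up the fakes, as in Section 1, is post-processing. It reproduces the protocol with exactly $m$ fakes to within total variation $e^{-m/6}\le\delta^2$. That protocol is therefore $(\epsilon,(3+e)\delta^2)$-private, and $(3+e)\delta^2\le\delta$. □

**Lemma 4.4.** *In Section 2, suppose every codeword has weight $k$. Then $q=1/4$ and $m\ge48k\sigma^2$ zero fakes give privacy.*

*Proof.* The other users add independent noise, so keep only the fakes and the user who changes. These are $N_0=m+1$ records.

Consider one column. If the user's bit is 0, the column sum is $S\sim\mathrm{Bin}(N_0,1/4)$. The likelihood ratio of bit 1 to bit 0 is linear in $S$, as in Section 3.1 of Zhilyaev's notes:

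$$\frac{N_0-S}{3N_0}+\frac{3S}{N_0}=1+X,\qquad X=\frac83\Big(\frac S{N_0}-\frac14\Big)\ge-\frac23.$$

Hoeffding's lemma gives $Ee^{uX}\le e^{u^2/N_0}$ for all real $u$. Put $t=2\ell/\epsilon$, so that $1\le t\le N_0/16$. Then

$$E(1+X)^{t+1}\le e^{4t^2/N_0}.$$

Averaging Hoeffding's bound over $u\sim\mathcal N(0,4t)$ gives $Ee^{2tX^2}\le(1-8t/N_0)^{-1/2}\le e^{8t/N_0}$. Also $-\log(1+X)\le-X+X^2$ for $X\ge-2/3$. By Cauchy–Schwarz,

$$E(1+X)^{-t}\le e^{6t^2/N_0}.$$

These two moments cover the two directions in which a column can change. At most $2k$ columns change, and they are independent. Hence the privacy loss satisfies

$$\Pr[L>\epsilon]\le e^{12kt^2/N_0-t\epsilon}\le e^{-t\epsilon/2}=\delta.\qquad□$$
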